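\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Example}{Example}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Explicit Sparse Linear Extractors of Nearly Optimal Rate for Hidden Markov Sources with Bounded Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou and Bruck studied hidden Markov sources in which every bit has bias at most $e/2<1/2$ given the surrounding states. They showed that a sparse random matrix extracts from any given such source at rates up to $\log_2\frac{2}{1+\sqrt e}$, and they left explicit sparse matrices open. For fixed $e,\eta\in(0,1)$ and large input length $n$, we construct in polynomial time a single matrix that extracts from all of these sources at rate $h(\frac{1-e}{2})-\eta$, where $h$ is the binary entropy function. For error $\epsilon\ge2^{-cn}$, with $c=c(e,\eta)>0$, it has $O(\log(n/\epsilon))$ ones per column. The rate is optimal up to $\eta$ even among nonlinear maps, and the column weight is optimal up to a constant factor. If the chain has at most $2^{cn}$ states, the construction approaches any rate that is available in each of a constant number of equal time segments. In particular, it approaches the Shannon entropy rate of every irreducible finite-state source with bounded bias. The main tool is an explicit matrix of constant column weight that condenses a sufficiently large constant number of arbitrary independent sources, with a common entropy bound, to nearly full entropy rate with nearly no loss. We also show that a constant number of explicit sparse matrices suffices, with small constant average error, for every source perturbed by independent noise. The constants are very large, and the results are asymptotic.
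\end{abstract}

\begin{IEEEkeywords}
Randomness Extraction, Linear Transformations, Explicit Sparse Matrices, Hidden Markov Sources.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{P}{hysical} random number generators produce bits that are biased and correlated in ways that their designers know only roughly. At high speed, there is time for very little post-processing. One of the cheapest options is to multiply the raw sequence $X\in\F^n$ by a fixed $n\times m$ binary matrix,
$$Y=XM,$$
so that each output bit is the sum of a few input bits. The quality of the output is measured by its statistical distance from the uniform distribution,
$$\rho(Y)=\frac12\sum_{y\in\F^m}\left|\Pr[Y=y]-2^{-m}\right|.$$

The study of extraction without a seed began with biased coins \cite{vN,Elias} and fully observed Markov chains \cite{Blum}. Santha and Vazirani \cite{SV} showed that a bound on the bias of each bit given the past is not enough to extract even one nearly fair bit. Independence between parts of the source removes this obstacle. Barak, Impagliazzo and Wigderson \cite{BIW} extract from a constant number of independent sources of constant entropy rate. Kamp, Rao, Vadhan and Zuckerman \cite{KRVZ} extract almost all of the min-entropy, when it is linear in $n$, from processes with up to $2^{cn}$ states. These extractors need fewer assumptions than ours, but they are nonlinear and are not designed to be sparse.

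Zhou and Bruck \cite{ZB} asked how much can be done with a sparse matrix. As a model of thermal noise and similar effects, they proposed hidden Markov sources in which each bit has bias at most $e/2$ given an earlier and a later state. They proved that for each such source, most sparse matrices extract at any rate below $\log_2\frac2{1+\sqrt e}$. They obtained the same rate for the whole class from dense generator matrices of codes with binomial weight distribution. Two questions remained. The first, with which their paper ends, is to construct efficient sparse matrices explicitly. The second is whether linear maps must lose rate when the bits are correlated, as their bound suggests.

We answer both questions. One explicit matrix with $O(\log(n/\epsilon))$ ones per column extracts from the whole class at any fixed rate below $h(\frac{1-e}2)$, and no function exceeds this rate. For $e=0.1$, the limiting rate rises from $0.603$ to $0.992$. If the chain has at most $2^{cn}$ states, the construction is not confined to this worst-case rate. It approaches the actual entropy rate, provided that this rate is present in each of a constant number of time segments. The matrix depends on the source only through $e$ and the desired output length.

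The proof has three parts. First, we compress a constant number of arbitrary independent blocks, by a matrix of constant column weight, until their entropy rate is close to one. The key point is that the linear somewhere condenser of Li and Zhong \cite{LZ}, when used as the \emph{kernel} of a map, shortens the input while losing much less entropy than length. This step can be repeated all the way to the entropy bound. Second, a sparse matrix turns any source of entropy rate close to one into almost uniform bits, if some independent noise has been added to the source. Third, every source in the model of Zhou and Bruck already contains such noise: apart from its end bits, it is exactly the output of a binary symmetric channel.

Section~\ref{sec:lin} collects general facts about linear transformations, and Section~\ref{sec:res} states the models and results. Sections~\ref{sec:ind}, \ref{sec:noisy} and~\ref{sec:hmm} treat independent blocks, noisy sources and hidden Markov sources. Section~\ref{sec:impl} discusses implementation cost and proves the lower bounds, and Section~\ref{sec:con} concludes.

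\section{Linear Transformations}\label{sec:lin}

Logarithms have base two, and $|v|$ is the Hamming weight of $v$. As in \cite{ZB}, the letter $e$ denotes a bias parameter and never the base of the natural logarithm. The parameters $e,\eta\in(0,1)$ and $\tau\in(0,\frac12)$ are constants. The word ``large'' and all implied constants may depend on them. An object is \emph{explicit} if a deterministic algorithm constructs it in time polynomial in its size.

A matrix is \emph{$w$-sparse} if each column has at most $w$ ones. An $n\times k$ matrix is \emph{systematic} if $k$ of its rows form an identity matrix. Both properties survive the deletion of columns, and deleting columns never increases $\rho$. A product of systematic matrices is systematic. A product of a $w$-sparse and a $w'$-sparse matrix is $ww'$-sparse.

We write $P_X$ for the law of $X$, $H(X)$ for its Shannon entropy, and $H_{\min}(X)=-\log\max_xP_X(x)$. We measure randomness mainly by
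$$\beta_k(X)=\max_{|S|\le2^k}\Pr[X\in S].$$
This is a form of the information spectrum \cite{VV}. For every function $F$ with $m$ output bits, the test $F(S)$ shows that
\begin{equation}\label{eq:conv}
\beta_k(X)\le\rho(F(X))+2^{k-m}.
\end{equation}
So substantially more than $k$ bits can be extracted only if $\beta_k(X)$ is small, even when the law of $X$ is known. For every $k'$, we also have
\begin{equation}\label{eq:spec}
\beta_k(X)\le2^{k-k'}+\Pr[P_X(X)>2^{-k'}].
\end{equation}

We say that $X$ has \emph{$\beta$-smooth min-entropy at least $k$} if there is a function $f$ with $0\le f\le\min(P_X,2^{-k})$ and $\sum_xf(x)\ge1-\beta$. This always holds with $\beta=\beta_k(X)$, because fewer than $2^k$ points have probability above $2^{-k}$.

A source is \emph{$\tau$-noisy} if it has the law of $W+\xi$, where $W$ is arbitrary and the bits of $\xi$ are independent of $W$ and of each other, each equal to $1$ with probability $\tau$. A $\tau$-noisy source is also $\tau'$-noisy for every $\tau'<\tau$. Weak noise accounts for little of the entropy.

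\begin{Lemma}\label{lem:strip}
If $X=W+\xi\in\F^n$ as above and $\tau\le\frac14$, then
$$\beta_{k-h(2\tau)n}(W)\le2\beta_k(X).$$
\end{Lemma}
\begin{proof}
The Hamming ball $B$ of radius $2\tau n$ has at most $2^{h(2\tau)n}$ points, and $\Pr[\xi\in B]\ge\frac12$ by Markov's inequality. For every set $S$, we have $\Pr[X\in S+B]\ge\frac12\Pr[W\in S]$.
\end{proof}

The bound on $\rho$ in \cite{ZB} adds up the biases of all parities of the output. The following bound treats most parities together by Parseval's identity. It adapts a standard argument for masking a source with a small-bias distribution; see, e.g., \cite{DS}.

\begin{Lemma}\label{lem:fourier}
Let $P$ and $G$ be systematic matrices of sizes $n\times k$ and $k\times k'$. Let $W$ and $\xi$ be as above, and let $\lambda=1-2\tau$. If $WP$ has $\beta$-smooth min-entropy at least $k-\Delta$, then for every $a>0$,
\begin{multline*}
\rho((W+\xi)PG)\\
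\le\beta+\frac12\Big(\sum_{0<|u|\le a}\lambda^{2|Gu^T|}+2^\Delta\lambda^{2a}\Big)^{1/2},
\end{multline*}
where $u$ ranges over $\F^{k'}$.
\end{Lemma}
\begin{proof}
Let $\xi'$ consist of the $k$ noise bits at the identity rows of $P$. Then $(W+\xi)P=Z+\xi'$, where $Z$ is independent of $\xi'$ and is the sum of $WP$ and an independent vector. Convolution with a distribution preserves total mass and does not increase the maximum. Hence there is $f$ with $0\le f\le\min(P_Z,2^{\Delta-k})$ and total mass $\mu\ge1-\beta$.

Write $\hat f(v)=\sum_zf(z)(-1)^{z\cdot v}$. Then $|\hat f|\le1$, and
$$\sum_v\hat f(v)^2=2^k\sum_zf(z)^2\le2^\Delta.$$
Let $g(y)=\sum_zf(z)\Pr[(z+\xi')G=y]$. We have $\hat g(u)=\hat f(Gu^T)\lambda^{|Gu^T|}$. By Cauchy--Schwarz and Parseval,
$$\sum_y|g(y)-\mu2^{-k'}|\le\Big(\sum_{u\ne0}\hat g(u)^2\Big)^{1/2}.$$
The map $u\mapsto Gu^T$ is injective and does not decrease weight. So the terms with $|u|>a$ sum to at most $2^\Delta\lambda^{2a}$. The part of the output law not counted by $g$ has mass $1-\mu$ and contributes at most $\beta$ to $\rho$.
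\end{proof}

Several other works study linear post-processing. Lacharme \cite{Lac} and Gruji\'c and Verbauwhede \cite{GV} analyze linear correctors for independent bits. Guruswami, Nakkiran and Sudan \cite{GNS} use polarization to compress a known hidden Markov source linearly. Bogdanov and Guo \cite{BG} show that sparse random matrices extract almost all of the min-entropy of an arbitrary source. In their result, the matrix is a long random seed, chosen independently of the source.

Doron et al.\ \cite{DLM} recently proved that one dense random linear map works simultaneously for a family of up to $2^{cn^2}$ sources of sufficient min-entropy whose Fourier coefficients decay exponentially with the weight. That result is not explicit. Its bound on the size of the family also excludes the class of chains with exponentially many states, which has exponentially many free parameters. For that class, we know of no earlier proof that even a dense matrix with the guarantee of Theorem~\ref{thm:main}(b) below exists.

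\section{Source Models and Main Results}\label{sec:res}

\subsection{Hidden Markov Sources}

Let $\theta_1,\dots,\theta_n$ be a Markov chain, and let each bit $x_i$ be a function of $\theta_i$. The state spaces are arbitrary standard Borel spaces. The transitions and the output functions are unknown and may change with time. Put $p=\frac{1-e}2$. We call $X=x_1\dots x_n$ a \emph{hidden Markov source with parameter $e$} if, almost surely,
\begin{equation}\label{eq:model}
\Pr[x_i=1\mid\theta_{i-1},\theta_{i+1}]\in[p,1-p],\quad2\le i\le n-2.
\end{equation}
This is the condition of \cite{ZB}, required only for consecutive times. The source has \emph{at most $S$ states} if each $\theta_i$ takes at most $S$ values.

Given $N$, let $L=\lfloor\frac{n-2}N\rfloor-1$ and $t_j=1+j(L+1)$ for $0\le j\le N$. The $j$th \emph{segment} $X_j\in\F^L$ consists of the bits strictly between times $t_{j-1}$ and $t_j$.

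\begin{Theorem}\label{thm:main}
For all $e,\eta\in(0,1)$ there are positive constants $N,c,C$ such that the following holds for large $n$. Let $1\le m\le(1-\eta)n$, $R=m/n$ and $2^{-cn}\le\epsilon\le\frac12$. There is an explicit $C\log(n/\epsilon)$-sparse $n\times m$ matrix $M$ such that, for every hidden Markov source $X$ with parameter $e$:
\begin{enumerate}
\item[(a)] If $R\le h(p)-\eta$, then $\rho(XM)\le\epsilon$.
\item[(b)] If $X$ has at most $2^{cn}$ states, then
$$\rho(XM)\le\epsilon+2\sum_{j=1}^N\beta_{(R+\eta)L}(X_j).$$
\end{enumerate}
\end{Theorem}

By (\ref{eq:conv}), part (b) compares $M$ with extractors designed for the particular source. If each segment admits some function that extracts at rate $R+2\eta$ with vanishing error, then $M$ extracts at rate $R$ with error $\epsilon+o(1)$. Here are three concrete cases.

\begin{Corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:main}(b), let $\kappa\ge R+2\eta$.
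\begin{enumerate}
\item[(i)] If $H_{\min}(X_j)\ge\kappa L$ for all $j$, then $\rho(XM)\le\epsilon+2^{-\Omega(n)}$.
\item[(ii)] Let $\ell\le\eta L/4$. Suppose that any $\ell$ consecutive bits of a segment have Shannon entropy at least $\kappa\ell$, given any value of all earlier bits. Then $\rho(XM)\le\epsilon+4N2^{-\Omega(n/\ell)}$.
\item[(iii)] Suppose that $\kappa$ is fixed and $X$ comes from a fixed irreducible finite-state chain with a fixed output function. If its entropy rate exceeds $\kappa$, then $\rho(XM)\le\epsilon+2^{-\Omega(n)}$. Here the implied constant depends on the source.
\end{enumerate}
\end{Corollary}

\begin{Example}
Consider the order-1 Markov sources of \cite{ZB}, with unknown time-varying transition probabilities in $[0.45,0.55]$. They satisfy (\ref{eq:model}) with $e=0.2/1.01$, and the rate obtained in \cite{ZB} is about $0.469$. Corollary~\ref{cor:rate}(ii) with $\ell=1$ gives every rate below $h(0.45)\approx0.993$, which is optimal.
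\end{Example}

The next theorem shows that the rate and the column weight are optimal, and that part (b) needs some bound on the number of states.

\begin{Theorem}\label{thm:lower}
Fix $e,\eta\in(0,1)$. Let $X^*$ consist of $n$ independent bits, each equal to $1$ with probability $p$; it satisfies (\ref{eq:model}).
\begin{enumerate}
\item[(a)] Every function $F$ with at least $(h(p)+\eta)n$ output bits has $\rho(F(X^*))=1-o(1)$.
\item[(b)] If $M$ is $w$-sparse with $m$ columns, $m$ is large, and $\rho(X^*M)\le\epsilon\le\frac12$, then $w\ge\frac{\log(m/(2\epsilon))}{6\log(1/e)}$.
\item[(c)] Fix $N$, and let $n$ be large. For every $n\times m$ matrix $M$ with $m\ge(h(p)+\frac1N+\eta)n$, there is a hidden Markov source $X$ with parameter $e$ and at most $2^{n+1}$ states such that each segment is uniform but $\rho(XM)\ge\frac12$.
\end{enumerate}
\end{Theorem}

\subsection{Independent Blocks}

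The central result behind Theorem~\ref{thm:main} involves no noise. The number of blocks is constant, and each block may have any distribution.

\begin{Theorem}\label{thm:cond}
For every $\eta\in(0,1)$ there are integers $N,w$ such that the following holds for large $L$. Let $n=NL$ and $1\le k\le n$. There is an explicit systematic $w$-sparse $n\times k$ matrix $P$ such that:
\begin{enumerate}
\item[(a)] If $S_1,\dots,S_N\subseteq\F^L$ each have at most $2^{k/N}$ elements, then $x\mapsto xP$ is at most $2^{\eta n}$-to-one on $S_1\times\dots\times S_N$.
\item[(b)] If $X=(X_1,\dots,X_N)$ has independent blocks with $H_{\min}(X_j)\ge k/N$, then $H_{\min}(XP)\ge k-\eta n$.
\end{enumerate}
\end{Theorem}

In coding terms, the kernel of $P$ is a low-density parity-check code that is zero-error list recoverable at capacity. Its output lists have size at most $2^{\eta n}$, and its input lists may be as large as a fixed power of the alphabet size $2^L$.

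\subsection{Noisy Sources}

No matrix can \emph{extract} from the sources of Theorem~\ref{thm:cond} when $k\le n-N$, since an output bit can be fixed at a cost of one bit of entropy per block. Any constant amount of noise changes this.

\begin{Theorem}\label{thm:blocks}
For all $\tau\in(0,\frac12)$ and $\eta\in(0,1)$ there are positive constants $N,c,C$ such that the following holds for large $L$. Let $n=NL$, $1\le m\le(1-\eta)n$ and $2^{-cn}\le\epsilon\le\frac12$. There is an explicit $C\log(n/\epsilon)$-sparse $n\times m$ matrix $M$ such that, whenever $X=(X_1,\dots,X_N)$ has independent $\tau$-noisy blocks in $\F^L$,
$$\rho(XM)\le\epsilon+2\sum_{j=1}^N\beta_{(m+\eta n)/N}(X_j).$$
\end{Theorem}

If a constant number of random bits may be used to select the matrix, and a small constant error is acceptable, then independence is not needed.

\begin{Theorem}\label{thm:list}
For all $\tau\in(0,\frac12)$ and $\eta\in(0,1)$ there is $C$ such that the following holds for large $n$ and $1\le m\le(1-\eta)n$. There is an explicit list of at most $C$ matrices $M_\sigma$ of size $n\times m$, each $C\log n$-sparse, such that every $\tau$-noisy source $X\in\F^n$ satisfies
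$$\E_\sigma[\rho(XM_\sigma)]\le\eta+2\beta_{m+\eta n}(X),$$
where $\sigma$ is uniform on the list.
\end{Theorem}

For example, the last term is exponentially small if $H_{\min}(X)\ge m+2\eta n$. For general sources of entropy rate bounded away from one, without noise, a seed of $\Omega(\log n)$ bits is necessary \cite{NZ}.

\subsection{Comments}

Theorem~\ref{thm:main}(b) requires entropy in each of the $N$ segments. Within a segment, the entropy may be distributed arbitrarily. We do not obtain a single matrix under a bound on the total entropy alone. Theorem~\ref{thm:list} covers that case with a constant seed and constant error. By Lemma~\ref{lem:deconv} below, it applies to the bits $x_2\dots x_{n-2}$ of every source satisfying (\ref{eq:model}), whatever its state space.

\section{Independent Blocks}\label{sec:ind}

We use three published results.

\emph{Monotone expanders} \cite{BY}. There is $\alpha_0>0$ such that, for all large $\ell$, one can explicitly construct a constant number of strictly increasing partial maps $\psi_j$ from $\{1,\dots,\ell\}$ to itself with $|\bigcup_j\psi_j(A)|\ge(1+\alpha_0)|A|$ whenever $|A|\le\ell/2$.

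\emph{The Balog--Szemer\'edi--Gowers theorem} \cite[Sec.~2.5]{TV}. Let $K\ge2$ and $A\subseteq\F^\ell$. If $a_1+a_2=a_3+a_4$ has at least $|A|^3/K$ solutions in $A$, then some $A'\subseteq A$ has $|A'|\ge K^{-O(1)}|A|$ and $|A'+A'|\le K^{O(1)}|A'|$.

\emph{The polynomial Freiman--Ruzsa theorem} \cite{GGMT}. If $A'\subseteq\F^\ell$ is nonempty and $|A'+A'|\le K|A'|$, then $A'$ is covered by at most $2K^{12}$ cosets of a subspace of size at most $|A'|$.

In this section, all exponents written $O(1)$ are absolute constants. The first lemma is the known passage from monotone expanders to dimension expanders \cite{DSh}.

\begin{Lemma}\label{lem:dim}
There are constants $d\ge1$ and $\alpha\in(0,1)$ such that, for large $\ell$, there are explicit $1$-sparse $\ell\times\ell$ matrices $T_1,\dots,T_d$ with
$$\dim\Big(V+\sum_jVT_j\Big)\ge v+\alpha\min(v,\ell-v)$$
for every subspace $V\subseteq\F^\ell$ of dimension $v$.
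\end{Lemma}
\begin{proof}
Add the inverses of the maps $\psi_j$ to the family, and let $\partial A=\bigcup_j\psi_j(A)\setminus A$. If $|A|\le\ell/2$, then $|\partial A|\ge\alpha_0|A|$. Otherwise, let $U$ be the complement of $A\cup\partial A$. Then $\partial U\subseteq\partial A$, so $|\partial A|\ge\alpha_0(\ell-|A|-|\partial A|)$. In both cases $|\partial A|\ge\alpha\min(|A|,\ell-|A|)$, where $\alpha=\alpha_0/(1+\alpha_0)$.

Let $T_j$ send the $i$th unit vector to the $\psi_j(i)$th unit vector, or to zero if $\psi_j(i)$ is undefined. Let $A$ be the set of last nonzero positions of nonzero vectors of $V$, so that $|A|=v$. Since the maps are increasing, the corresponding set for $V+\sum_jVT_j$ contains $A\cup\partial A$.
\end{proof}

The next three lemmas give a version for sets of the condenser of Li and Zhong \cite{LZ}. The idea of combining dimension expanders with the two additive theorems is theirs. We include a proof because we need sparse maps and rates arbitrarily close to one.

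\begin{Lemma}\label{lem:coset}
Let $K\ge2$ and $E\subseteq\F^\ell\times\F^\ell$. Suppose that each of $x$, $y$ and $x+y$ takes at most $Q$ values as $(x,y)$ ranges over $E$, and that $|E|\ge Q^2/K$. Then there are subspaces $V,V'$ of size at most $Q$ and vectors $x_0,y_0$ such that
$$|E\cap((x_0+V)\times(y_0+V'))|\ge K^{-O(1)}Q^2.$$
\end{Lemma}
\begin{proof}
Let $A$ be the set of $x$ that are first coordinates of at least $Q/(2K)$ pairs of $E$. Let $B$ be the set of all second coordinates. At least $Q^2/(2K)$ pairs of $E$ lie in $A\times B$, so $|A|\ge Q/(2K)$. These pairs have at most $Q$ different sums. Therefore $x+y=x'+y'$ has at least $Q^3/(2K)^2$ solutions with $x,x'\in A$ and $y,y'\in B$.

Let $r_A(z)$ count the ordered pairs in $A$ with sum $z$, and define $r_B$ in the same way. The number of solutions is $\sum_zr_A(z)r_B(z)$, and $\sum_zr_B(z)^2\le Q^3$. By Cauchy--Schwarz,
$$\sum_zr_A(z)^2\ge Q^3/(2K)^4\ge|A|^3/(2K)^4.$$
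The two additive theorems now give a subspace $V$ with $|V|\le Q$ and a coset $x_0+V$ that contains at least $K^{-O(1)}Q$ elements of $A$. By the definition of $A$, at least $K^{-O(1)}Q^2$ pairs of $E$ have their first coordinate in this coset. Apply the same argument to these pairs, with the two coordinates exchanged.
\end{proof}

Call the following $d+3$ maps from $\F^{2\ell}$ to $\F^\ell$ the \emph{halving maps}:
$$(x,y)\mapsto x,\quad y,\quad x+y,\quad x+yT_1,\ \dots,\ x+yT_d.$$

\begin{Lemma}\label{lem:half}
For every $\delta\in(0,\frac12)$ there is $\gamma>0$ such that the following holds for large $\ell$ and all $\sigma\in[\delta,1-\delta]$. If the image of $E\subseteq\F^{2\ell}$ under every halving map has size at most $2^{\sigma\ell}$, then $|E|\le2^{(\sigma-\gamma)2\ell}$.
\end{Lemma}
\begin{proof}
Put $Q=2^{\sigma\ell}$ and $K=2^{2\gamma\ell}$, and suppose that $|E|>Q^2/K$. By Lemma~\ref{lem:coset}, a product of cosets of subspaces $V,V'$ contains at least $Q^2/K'$ pairs of $E$, where $K'=K^{O(1)}$. In particular, $Q/K'\le|V|,|V'|\le Q$.

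Let $T\in\{I,T_1,\dots,T_d\}$. On this product of cosets, each nonempty fiber of $(x,y)\mapsto x+yT$ has size $|V||V'|/|V+V'T|$. At most $Q$ fibers meet $E$, so
$$\frac{Q^2}{K'}\le Q\cdot\frac{Q^2}{|V+V'T|}.$$
Thus $|V+V'T|\le K'Q\le K'^2|V|$. Adding the $d+1$ spaces $V'T$ to $V$, we get
\begin{align*}
\dim\Big(V'+\sum_jV'T_j\Big)&\le\dim V+2(d+1)\log K'\\
&\le\dim V'+(2d+3)\log K'.
\end{align*}
Also $\delta\ell-\log K'\le\dim V'\le(1-\delta)\ell$. Lemma~\ref{lem:dim} therefore gives $(2d+4)\log K'\ge\alpha\delta\ell$. Since $\log K'=O(\gamma\ell)$, this is false when $\gamma$ is a sufficiently small multiple of $\delta$.
\end{proof}

\begin{Lemma}\label{lem:proj}
For every $\delta\in(0,\frac12)$ there are positive integers $b$ and $D$, with $b\le\delta D$, such that the following holds for large $L$. There are explicit $b$-sparse matrices $A_1,\dots,A_D$ of size $bL\times L$, the first $b$ of which are the projections onto the $b$ blocks of length $L$, such that
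$$|\{z\in\F^{bL}:zA_j\in S_j\text{ for all }j\}|\le2^{\delta bL}$$
for all sets $S_j\subseteq\F^L$ of size at most $2^{(1-\delta)L}$.
\end{Lemma}
\begin{proof}
Take $\gamma$ from Lemma~\ref{lem:half} and an integer $t\ge\max(1/\gamma,\log(1/\delta))$. Let $b=2^t$ and $D=(d+3)^t$, so that $b/D\le2^{-t}\le\delta$. Let the $A_j$ be all compositions of $t$ halving maps. Compositions of the first two halving maps give the block projections.

Let $E$ be the set to be bounded, and let $\sigma_i=\max(1-\delta-i\gamma,\delta)$. We claim that every image of $E$ after $t-i$ halving maps, which lies in $\F^{2^iL}$, has size at most $2^{\sigma_i2^iL}$. This holds for $i=0$ by assumption, and Lemma~\ref{lem:half} gives the step from $i$ to $i+1$. The case $i=t$ is the lemma.
\end{proof}

We now use these maps to define a kernel. For $v_1,\dots,v_D\in\F^L$, put $z=(v_1,\dots,v_b)$ and
$$\Psi_L(v_1,\dots,v_D)=(v_j+zA_j)_{b<j\le D}.$$
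The matrix of $\Psi_L$ is systematic and $(b+1)$-sparse. It removes $bL$ bits. On product sets that are not almost full, it loses only a $\delta$ fraction of that amount of information.

\begin{Lemma}\label{lem:step}
If $|S_j|\le2^{(1-\delta)L}$ for all $j$, then $\Psi_L$ is at most $2^{\delta bL}$-to-one on $S_1\times\dots\times S_D$.
\end{Lemma}
\begin{proof}
Fix an output $(y_j)_{j>b}$, and put $y_j=0$ for $j\le b$. A preimage is determined by $z$, and it lies in the product only if $zA_j\in S_j+y_j$ for every $j$. Apply Lemma~\ref{lem:proj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Let $\delta=\eta/3$, and take $b,D$ from Lemma~\ref{lem:proj}. Put $r=1-b/D\ge1-\delta$. Choose $J$ with $r^J\le\delta$, and let $N=D^J$ and $w=(b+1)^J$. Write $\kappa=k/n$. We prove (a) with the stronger bound $2^{2\delta n}$. If $\kappa<\delta$, the product set has at most $2^{\delta n}$ elements, and a coordinate projection suffices. So assume that $\kappa\ge\delta$.

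At level $0$ there are $N$ blocks of length $L_0=L$. To pass from level $i$ to level $i+1$, divide the blocks into groups of $D$, apply $\Psi_{L_i}$ to each group, and regard each result as one block. Level $i$ then has $D^{J-i}$ blocks of length $L_i=(D-b)^iL$, and total length $n_i=r^in$. Stop at the first level $i^*$ with $(1-\delta)r^{i^*}<\kappa$. Then $i^*\le J$, and
$$k\le n_{i^*}\le k+\delta n.$$
The lower bound is clear if $i^*=0$. Otherwise it follows from $r^{i^*}\ge(1-\delta)r^{i^*-1}\ge\kappa$. Delete $n_{i^*}-k$ outputs, and let $P$ be the resulting matrix. It is systematic and $w$-sparse.

Different blocks at level $i$ depend on disjoint sets of $D^i$ input blocks. Hence the image of $\prod_jS_j$ at level $i$ is again a product set. For $i<i^*$, each of its factors has size at most
$$2^{\kappa D^iL}=2^{\kappa r^{-i}L_i}\le2^{(1-\delta)L_i}.$$
By Lemma~\ref{lem:step}, the passage to level $i+1$ is at most $2^{\delta(n_i-n_{i+1})}$-to-one on this image. The product of these bounds is at most $2^{\delta n}$, and the final deletion contributes at most another factor $2^{\delta n}$. This proves (a).

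We prove (b) in a slightly more general form. Suppose that $0\le f_j\le2^{-k/N}$ and $\sum_vf_j(v)\le1$ for each $j$. Let $q=\lfloor2^{k/N}\rfloor\ge2^{k/N-1}$. The function $qf_j$ takes values in $[0,1]$ and has sum at most $q$. It is therefore a convex combination of indicators of sets of size at most $q$. For every $y$, it follows that
\begin{equation}\label{eq:sub}
\sum_{v:\,vP=y}\ \prod_{j=1}^Nf_j(v_j)\le q^{-N}2^{2\delta n}\le2^{\eta n-k},
\end{equation}
provided that $L\ge1/\delta$. Taking $f_j=P_{X_j}$ gives (b).
\end{proof}

\section{Noisy Sources}\label{sec:noisy}

We first construct the matrix $G$ for Lemma~\ref{lem:fourier}. It uses a separate group of rows for each range of weights, in the manner of the range detectors of \cite{GHKPV}. We need two more published results.

\emph{Lossless expanders} \cite[Thm.~7.3]{CRVW}. There is $c_0>0$ such that, for powers of two $n_0\ge T\ge4$, there is an explicit bipartite graph with $n_0$ left vertices, $n_0/T$ right vertices and left degree $\Delta\le2^{O((\log\log T)^3)}$, in which every set $S$ of at most $c_0n_0/(T\Delta)$ left vertices has at least $\frac34\Delta|S|$ neighbors. At least $\frac12\Delta|S|$ of these neighbors then receive exactly one edge from $S$.

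\emph{Good codes of high rate} \cite{Jus}. For every $\eta>0$ there are $\delta_1>0$ and $q_0$ such that, for all $q\ge q_0$, there is an explicit systematic binary linear code with $q$ message bits, at most $\eta q/4$ check bits and distance at least $\delta_1q$. All message lengths are obtained by shortening.

\begin{Lemma}\label{lem:finish}
For all $\tau\in(0,\frac12)$ and $\eta\in(0,1)$ there are $\gamma,C>0$ such that the following holds for large $k$ and $2^{-\gamma k}\le\epsilon\le\frac12$. There is an explicit $C\log(k/\epsilon)$-sparse $k\times k'$ matrix $G$, with $k'\ge(1-\eta)k$, such that
$$\rho((W+\xi)PG)\le\beta+\epsilon$$
whenever $\xi$ is independent noise of rate $\tau$, $P$ is systematic with $k$ columns, and $WP$ has $\beta$-smooth min-entropy at least $(1-\gamma)k$.
\end{Lemma}
\begin{proof}
Let $k'=\lceil(1-\eta)k\rceil$ and $\lambda=1-2\tau$. Define $\Lambda$ by $\lambda^\Lambda=\frac12$. Choose a power of two $a_0\ge\max(16/\eta,1/c_0)$ so large that the expander with $T=a^2$ has $\Delta\le a$ for every power of two $a\ge a_0$. Let $a_1$ be the least power of two that is at least $\max(a_0,4\Lambda\log(8k'))$.

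For each power of two $a\in[a_0,a_1]$, take the expander with $T=a^2$ and $k'\le n_0<2k'$. Form its adjacency matrix modulo two, with columns indexed by $k'$ of the left vertices. Repeat each row $\lfloor a/\Delta\rfloor$ times, and call the result $\Gamma_a$. This matrix is $a$-sparse and has at most $2k'/a$ rows. By expansion,
\begin{equation}\label{eq:amp}
|\Gamma_au^T|\ge a|u|/4\quad\text{if }|u|\le k'/a^4.
\end{equation}

Next, let $q=\max(q_0,\lceil2\Lambda\log(1/\epsilon)/\delta_1\rceil)$. If $\gamma$ is small enough, then $q\le k'$. Divide $u\in\F^{k'}$ into blocks of length $q$, padding the last with zeros. Let $Bu^T$ list the check bits of all these blocks in the good code. The matrix $B$ is $q$-sparse and has at most $\eta k'/2$ rows.

Stack the identity matrix, the matrices $\Gamma_a$ and $B$. The number of rows is at most $k'+4k'/a_0+\eta k'/2\le k$. Append zero rows to obtain a systematic $k\times k'$ matrix $G$. Its columns have weight at most $1+2a_1+q=O(\log(k/\epsilon))$.

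Let $1\le j=|u|\le\omega k'$, where $\omega>0$ is a constant to be chosen. Let $a$ be the least power of two that is at least $\max(a_0,4\Lambda\log(8k'/j))$, so that $a\le a_1$. Since $a$ grows only logarithmically in $k'/j$, a small enough $\omega$ ensures $a^4\le k'/j$. Then (\ref{eq:amp}) gives
$$|Gu^T|\ge\Lambda j\log(8k'/j).$$
The identity matrix and $B$ give $|Gu^T|\ge\delta_1q\ge2\Lambda\log(1/\epsilon)$. We use each bound for one factor $\lambda^{|Gu^T|}$. As $\binom{k'}j\le(3k'/j)^j$,
$$\sum_{0<|u|\le\omega k'}\lambda^{2|Gu^T|}\le\epsilon^2\sum_{j\ge1}\Big(\frac38\Big)^j\le\epsilon^2.$$
Finally, require $3\gamma\le2\omega(1-\eta)/\Lambda$. Then $2^{\gamma k}\lambda^{2\omega k'}\le2^{-2\gamma k}\le\epsilon^2$. Lemma~\ref{lem:fourier}, with weight threshold $\omega k'$, completes the proof.
\end{proof}

The constant $\gamma$ does not depend on $P$. We may therefore choose $G$ first, and then make $P$ as accurate as $G$ requires.

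\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
By decreasing $\tau$, assume that $\tau\le\frac14$ and $h(2\tau)\le\eta/2$. Let $k=\lfloor m+\eta n/2\rfloor$, so that $\eta n/2\le k\le n$. Take $\gamma$ and $G$ from Lemma~\ref{lem:finish} with parameters $\tau$ and $\eta/4$. Let $c=\gamma\eta/2$, so that $cn\le\gamma k$. Take $N$ and $P$ from Theorem~\ref{thm:cond} with parameter $c$. The matrix $PG$ has at least $k-\eta n/4\ge m$ columns. Let $M$ consist of $m$ of them.

Write $X_j=W_j+\xi_j$, with all $2N$ vectors independent. By Lemma~\ref{lem:strip},
$$\beta_{k/N}(W_j)\le2\beta_{(m+\eta n)/N}(X_j).$$
Let $f_j$ be the law of $W_j$ restricted to points of probability at most $2^{-k/N}$. The product of the $f_j$ is bounded by the law of $W=(W_1,\dots,W_N)$. It has mass at least $1-\beta$, where $\beta=\sum_j\beta_{k/N}(W_j)$. By (\ref{eq:sub}), $WP$ has $\beta$-smooth min-entropy at least $k-cn\ge(1-\gamma)k$. Now apply Lemma~\ref{lem:finish}.
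\end{proof}

For Theorem~\ref{thm:list}, a random choice of blocks takes the place of independence.

\begin{Lemma}\label{lem:seed}
For every $\eta\in(0,1)$, large $n$ and $1\le k\le n$, there is an explicit list of $O(1)$ systematic $O(1)$-sparse $n\times k$ matrices $P_\sigma$ such that
$$\E_\sigma[H(W\mid WP_\sigma)]\le\eta n$$
for every $W\in\F^n$ that takes at most $2^k$ values.
\end{Lemma}
\begin{proof}
Let $\delta=\eta/8$, and take $b,D$ from Lemma~\ref{lem:proj}. Choose $r$ with $D(1-\delta^2)^r\le\delta$, and then an integer $B\ge rD/\delta$. We may assume $k\ge\delta n$, since otherwise a coordinate projection suffices.

\emph{One step.} Divide an input of large length $n'$ into $B$ blocks of length $L=\lfloor n'/B\rfloor$ and a remainder. Choose a uniformly random ordering $\pi$ of the blocks. Label the last $rD$ blocks in this ordering by the pairs $(j,i)$, with $j\le D$ and $i\le r$. Let $z$ consist of the blocks $(1,1),\dots,(b,1)$. Delete these $b$ blocks, add $zA_j$ to every other labeled block $(j,i)$, and leave all remaining bits unchanged. This map $Q_\pi$ is systematic and $(b+1)$-sparse, and it removes $bL$ bits. We claim that
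\begin{equation}\label{eq:loss}
\E_\pi[H(W\mid WQ_\pi)]\le4\delta bL
\end{equation}
whenever $W$ takes values in a set $E$ of size at most $2^{(1-4\delta)n'}$.

Let $\mu$ be the uniform distribution on $E$, and fix $x\in E$. Call a block \emph{predictable} from a set of other blocks if its value in $x$ has conditional $\mu$-probability at least $2^{-(1-\delta)L}$, given their values in $x$. In every ordering, the conditional probabilities of the blocks given their predecessors multiply to at least $1/|E|\ge2^{-(1-3\delta)BL}$. So at most $\frac{1-3\delta}{1-\delta}B\le(1-2\delta)B$ blocks fail to be predictable from their predecessors. Consequently, at least $\delta B$ of the first $B-rD$ blocks are predictable from their predecessors.

Reveal $\pi$ one block at a time, up to the last unlabeled block. Stop early at the first $t<B-rD$ at which at least a $\delta^2$ fraction of the unused blocks are predictable from the first $t$ blocks. The expected number of revealed blocks that are predictable from their predecessors is at most $\delta^2B$. If we do not stop early, this number is at least $\delta B$. Hence we stop early with probability at least $1-\delta$.

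At the stopping time, the order of the unused blocks is uniform. For each $j$, the probability that none of the $r$ blocks $(j,\cdot)$ is predictable from the first $t$ is at most $(1-\delta^2)^r$. Thus, with probability at least $1-2\delta$, there are $t<B-rD$ and $i_1,\dots,i_D$ such that every block $(j,i_j)$ is predictable from the first $t$ blocks.

Fix $\pi$, the output $xQ_\pi$, and a choice of $t,i_1,\dots,i_D$. The first $t$ blocks are visible in the output. Predictability therefore confines block $(j,i_j)$ to a known set of size at most $2^{(1-\delta)L}$. This block equals $zA_j$ plus a known vector. By Lemma~\ref{lem:proj}, at most $2^{\delta bL}$ values of $z$, and hence of $x$, are possible.

So with probability at least $1-2\delta$, the input belongs to a list of size at most $Br^D2^{\delta bL}$ that is determined by $\pi$ and the output. It always belongs to a fiber of size $2^{bL}$. The left side of (\ref{eq:loss}) is therefore at most
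$$1+\log(Br^D)+\delta bL+2\delta bL\le4\delta bL.$$

\emph{Iteration.} Repeat this step, with independent orderings, while the current length $n'$ satisfies $k\le(1-4\delta)n'$. For each choice of the earlier orderings, the current vector takes at most $2^k$ values, so (\ref{eq:loss}) applies. There are $O(1)$ steps, since each removes $\Omega(n)$ bits. By the chain rule, the total expected loss of entropy is at most $4\delta n$. Since $b/B\le\delta$, the final length lies between $k$ and $k+4\delta n$. Deleting outputs until $k$ remain loses at most $4\delta n$ more. The list consists of the matrices for all choices of the orderings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Decrease $\tau$ and choose $k,\gamma,G$ as in the proof of Theorem~\ref{thm:blocks}, with $\epsilon=\eta/2$. Take the $P_\sigma$ from Lemma~\ref{lem:seed} with parameter $\gamma\eta^2/4$. Let $M_\sigma$ consist of $m$ columns of $P_\sigma G$.

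Write $X=W+\xi$. By Lemma~\ref{lem:strip}, $W$ is within statistical distance $2\beta_{m+\eta n}(X)$ of a source of min-entropy at least $k$. Such a source is a mixture of uniform distributions on sets of size $2^k$. By convexity, it suffices to prove the bound $\eta$ when $W$ is uniform on one such set $E$.

Let $F_\sigma$ be the number of points of $E$ with the same image as $W$ under $P_\sigma$. Then $\E[\log F_\sigma]=H(W\mid WP_\sigma)$. Moreover, $WP_\sigma$ has $\beta^{(\sigma)}$-smooth min-entropy at least $(1-\gamma)k$, where $\beta^{(\sigma)}=\Pr[\log F_\sigma>\gamma k]$. By Markov's inequality,
$$\E_\sigma[\beta^{(\sigma)}]\le\frac{\gamma\eta^2n/4}{\gamma k}\le\frac\eta2.$$
Lemma~\ref{lem:finish} now gives the bound $\eta$.
\end{proof}

\section{Hidden Markov Sources}\label{sec:hmm}

The square root in the rate of \cite{ZB} comes from conditioning on the state at every other position of a parity, which gives up the noise at half of these positions. The next lemma finds independent noise at all positions at once. Its induction is of the kind used for the Lov\'asz local lemma and for lattice gases \cite{SS}.

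\begin{Lemma}\label{lem:deconv}
Let $\theta_0,\dots,\theta_{L+1}$ be a Markov chain, and let $x_i$ be a function of $\theta_i$. Suppose that $\Pr[x_i=1\mid\theta_{i-1},\theta_{i+1}]\in[p,1-p]$ for $1\le i\le L$. Then, almost surely, the conditional law of $x_1\dots x_L$ given $(\theta_0,\theta_{L+1})$ is $\tau$-noisy with $\tau=p/4$.
\end{Lemma}
\begin{proof}
On one bit, convolution with $(1-\tau,\tau)$ is inverted by convolution with $(1-\tau,-\tau)/(1-2\tau)$. Applying this inverse to all $L$ bits of the conditional law gives a signed measure of total mass one. We must show that it is nonnegative.

Fix $z\in\F^L$. Let $a_i$ be the indicator of $x_i=z_i$, and let $b_i=1-a_i$. Put $t=\tau/(1-\tau)$ and $K=(1-p)/p$, so that $Kt\le\frac14$. Define
$$\Phi_0=1,\qquad\Phi_i=\prod_{j\le i}(a_j-tb_j).$$
The mass of the signed measure at $z$ is a positive multiple of $\E[\Phi_L\mid\theta_0,\theta_{L+1}]$.

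Let $\mathcal G_i$ be generated by $\theta_0,\theta_{i+1},\dots,\theta_{L+1}$. We prove by induction on $i\ge1$ that, for every bounded nonnegative $\mathcal G_i$-measurable $g$,
\begin{equation}\label{eq:ind}
\E[\Phi_ig]\ge\tfrac12\E[\Phi_{i-1}a_ig]\ge0.
\end{equation}
The case $i=L$ proves the lemma. The second inequality is clear for $i=1$. For $i>1$ it follows from the case $i-1$, applied to $a_ig$. For the first inequality, since $2Kt\le\frac12$, it suffices to show that
\begin{equation}\label{eq:ratio}
\E[\Phi_{i-1}b_ig]\le2K\,\E[\Phi_{i-1}a_ig].
\end{equation}

By the Markov property, the law of $x_i$ given all $\theta_j$ with $j\ne i$ depends only on $\theta_{i-1}$ and $\theta_{i+1}$. Hence
\begin{equation}\label{eq:flip}
\E[b_ig']\le K\,\E[a_ig']
\end{equation}
for every bounded nonnegative function $g'$ of $(\theta_j)_{j\ne i}$. This gives (\ref{eq:ratio}) for $i=1$.

For $i\ge2$, let $u=\E[\Phi_{i-2}\mid\mathcal G_{i-2}]$. It equals $1$ if $i=2$, and otherwise it is nonnegative by the case $i-2$ of (\ref{eq:ind}). By the Markov property, it is a function of $\theta_0$ and $\theta_{i-1}$ alone. Therefore
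\begin{align*}
\E[\Phi_{i-1}b_ig]&=\E[u(a_{i-1}-tb_{i-1})b_ig]\\
&\le\E[ua_{i-1}b_ig]\\
&\le K\,\E[ua_{i-1}a_ig]\\
&=K\,\E[\Phi_{i-2}a_{i-1}a_ig]\\
&\le2K\,\E[\Phi_{i-1}a_ig].
\end{align*}
The second inequality is (\ref{eq:flip}) with $g'=ua_{i-1}g$. The last is the case $i-1$ of (\ref{eq:ind}), applied to $a_ig$. This proves (\ref{eq:ratio}).
\end{proof}

We also need a standard concentration estimate.

\begin{Lemma}\label{lem:azuma}
Let $Z=z_1\dots z_L$ satisfy $\Pr[z_i=1\mid z_1,\dots,z_{i-1}]\in[p,1-p]$ for all $i$. Let $\zeta\in(0,1)$ and $\ell\le\zeta L/4$. Suppose that each of the first $\lfloor L/\ell\rfloor$ disjoint windows of $\ell$ bits has entropy at least $\kappa\ell$, given any value of the earlier bits. Then
$$\beta_{(\kappa-\zeta)L}(Z)\le2^{-\zeta L/2}+\exp\Big(-\frac{\zeta^2L}{32\ell\log^2(1/p)}\Big).$$
\end{Lemma}
\begin{proof}
For each window, take minus the logarithm of its conditional probability given the earlier bits. This variable lies in $[0,\ell\log(1/p)]$ and has conditional mean at least $\kappa\ell$. The conditional means sum to at least $\kappa L-\ell\ge(\kappa-\zeta/4)L$. By Azuma's inequality, the probability that the variables sum to less than $(\kappa-\zeta/2)L$ is at most the second term in the bound. Their sum is at most $-\log P_Z(Z)$. Apply (\ref{eq:spec}) with $k'=(\kappa-\zeta/2)L$.
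\end{proof}

As in \cite{KM,KRVZ}, we obtain independent blocks by conditioning on a few states.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:blocks} with $\tau=p/4$, loss parameter $\eta/4$ and error $\epsilon/2$. It determines $N$. Since $NL=n-O(1)$, it gives an $NL\times m$ matrix when $n$ is large and $c$ is small enough. Let $M$ apply this matrix to the $N$ segments and ignore the other bits. Put $k=(R+\eta/2)L$. For large $n$, we have $(m+\eta NL/4)/N\le k$.

Let $\Theta=(\theta_{t_0},\dots,\theta_{t_N})$. Given $\Theta$, the segments are independent, and the law of $X_j$ depends only on $\theta_{t_{j-1}}$ and $\theta_{t_j}$. All segment positions lie between $2$ and $n-2$, so this law is $\tau$-noisy by Lemma~\ref{lem:deconv}. Write $\beta_k(X_j\mid\Theta)$ for the value of $\beta_k$ on the conditional law. Theorem~\ref{thm:blocks} and the convexity of $\rho$ give
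\begin{equation}\label{eq:master}
\rho(XM)\le\frac\epsilon2+2\sum_{j=1}^N\E[\beta_k(X_j\mid\Theta)].
\end{equation}

(a) Let $x_i$ be a bit of a segment. Both $\Theta$ and the earlier bits are functions of the states other than $\theta_i$. Given them, $x_i$ equals $1$ with probability in $[p,1-p]$, and so has entropy at least $h(p)$. Also $k\le(h(p)-\eta/2)L$. Lemma~\ref{lem:azuma} with $\ell=1$ and $\zeta=\eta/2$ shows that the sum in (\ref{eq:master}) is $2^{-\Omega(n)}$. For small enough $c$, it is at most $\epsilon/4$.

(b) Take $c\le\eta/(8N)$, so that $2cn\le\eta L/2$ for large $n$. For each of the at most $2^{2cn}$ values of $(\theta_{t_{j-1}},\theta_{t_j})$, choose a set that attains $\beta_k(X_j\mid\Theta)$. The union of these sets has at most $2^{(R+\eta)L}$ elements. Hence
$$\E[\beta_k(X_j\mid\Theta)]\le\beta_{(R+\eta)L}(X_j),$$
and (\ref{eq:master}) gives the result.
\end{proof}

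\begin{proof}[Proof of Corollary~\ref{cor:rate}]
In case (i), $\beta_{(R+\eta)L}(X_j)\le2^{-\eta L}$. In case (ii), condition on the bits before the segment, apply Lemma~\ref{lem:azuma} with $\zeta=\eta$, and average.

In case (iii), consider the stationary version of the chain. Let $\nu$ be its stationary distribution, and let $Z$ consist of the $\ell$ bits that follow a state $\theta$. For each state $s$, we have $\Pr[Z=z\mid\theta=s]\le P_Z(z)/\nu(s)$. Thus
$$H(Z\mid\theta=s)\ge\E[-\log P_Z(Z)\mid\theta=s]+\log\nu(s).$$
By the Shannon--McMillan theorem, $-\frac1\ell\log P_Z(Z)$ converges in $L^1$ to the entropy rate. So some fixed $\ell$ satisfies $H(Z\mid\theta=s)\ge\kappa\ell$ for all $s$. Given any earlier bits, the law of the next $\ell$ bits is a mixture of these conditional laws. By the concavity of entropy, case (ii) applies.
\end{proof}

\section{Implementation Cost and Lower Bounds}\label{sec:impl}

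The matrix of Theorem~\ref{thm:main} is computed once and uses no random bits. Each output then costs $O(\log(n/\epsilon))$ two-input XOR gates, arranged in depth $O(\log\log(n/\epsilon))$. For polynomially small error, this is $O(\log n)$ gates per output bit. The constants, however, come from monotone expanders and additive combinatorics, and they grow very quickly as $\eta$ decreases. We make no claim that the construction is practical at the block lengths of present hardware.

It remains to prove the lower bounds. Part (b) follows the argument of Bogdanov and Guo \cite{BG}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) With probability $1-o(1)$, $X^*$ lies in a typical set of size at most $2^{(h(p)+\eta/2)n}$. Apply (\ref{eq:conv}).

(b) Each output bit has bias at least $e^w/2$, so $w\log(1/e)\ge\log(1/(2\epsilon))$. It suffices to show that also $w\log(1/e)\ge\frac15\log m$. Suppose instead that $e^w>m^{-1/5}$, so that $w=O(\log m)$.

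Call an input heavy if it occurs in more than $\sqrt m$ outputs. There are at most $w\sqrt m$ heavy inputs. For an assignment $z$ to them, let $s_j(z)$ be their contribution to output $j$, and put
$$F_z(y)=\sum_{j=1}^m(-1)^{y_j+s_j(z)}.$$
Given that the heavy inputs equal $z$, the variable $F_z(X^*M)$ has mean at least $m^{4/5}$. Each term is correlated with at most $w\sqrt m$ terms, so the variance is at most $wm^{3/2}$. By Chebyshev's inequality, $\max_zF_z(X^*M)\ge m^{4/5}/2$ with probability $1-o(1)$. For a uniform output, the same event has probability at most $2^{w\sqrt m}\exp(-m^{3/5}/8)=o(1)$. Hence $\rho(X^*M)=1-o(1)$, a contradiction.

(c) If $M$ has rank less than $m$, take $X$ uniform. Otherwise, let $\mathcal C$ be its column space, and put $u=m-L-\lceil\log N\rceil$. There is a subspace $\mathcal C'\subseteq\mathcal C$ of dimension $u$ that contains no nonzero vector supported in a single segment. Indeed, one can choose its basis greedily: at dimension $u'<u$, at most $N2^{u'+L}<2^m$ vectors are forbidden.

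Let $W$ be uniform on the dual of $\mathcal C'$, independently of $X^*$, and let $X=W+X^*$. Each segment of $W$, and hence of $X$, is uniform. The states $\theta_i=(W,x_i)$ form a Markov chain that satisfies (\ref{eq:model}). A basis of $\mathcal C'$ gives $u$ linearly independent parities of $XM$ that depend only on $X^*$. Since $u\ge(h(p)+\eta)n-O(1)$, part (a) with $\eta/2$ in place of $\eta$ shows that $\rho(XM)=1-o(1)$.
\end{proof}

\begin{table*}
\centering
\caption{Output lengths of the explicit sparse matrices, up to a loss of $O(\eta n)$ for any fixed $\eta>0$}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{7.6cm}|c|c|c|}
\hline
Source & Matrices & Output length & Error\\
\hline
Hidden Markov with parameter $e$, any state space & one & $nh(\frac{1-e}2)$ & $\epsilon$\\
\hline
Hidden Markov with parameter $e$, at most $2^{cn}$ states, min-entropy rate at least $\kappa$ in each of $N$ segments & one & $\kappa n$ & $\epsilon+2^{-\Omega(n)}$\\
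\hline
Hidden Markov with parameter $e$, fixed irreducible finite chain, Shannon entropy rate above $\kappa$ & one & $\kappa n$ & $\epsilon+2^{-\Omega(n)}$\\
\hline
Any $\tau$-noisy source of min-entropy at least $\kappa n$ & $O(1)$ & $\kappa n$ & $\eta+2^{-\Omega(n)}$ on average\\
\hline
\end{tabular}
\end{table*}

\section{Conclusion}\label{sec:con}

For the hidden Markov sources of Zhou and Bruck, an extractor can be linear, sparse, explicit and seedless at once, with an arbitrarily small loss of rate compared with the best possible function. Table~\ref{tab} summarizes the results. Three problems remain. The first is to find a single explicit matrix that needs only a bound on the total entropy, in place of a bound for each of the $N$ segments. The second is to reduce the loss from $\eta n$ to $n^{1-\Omega(1)}$. The third is to replace the maps of Lemma~\ref{lem:proj} by a family small enough for use in hardware.

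\end{document}
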